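\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Kolmogorov--Smirnov Change Detection and Estimation\\ from Bernoulli Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bandit algorithm \texttt{TS-KS} reduces each reward to one Bernoulli trial for Thompson sampling, but gives the real-valued reward to its Kolmogorov--Smirnov (KS) change detector. We ask what is lost if the detector also sees only one adaptively designed trial, with $M$ outcomes, per reward. Let $L=\ln(1/\eps)$. At fixed confidence, detecting a change of Kolmogorov size $\eps$ takes $\Theta(\eps^{-2}(1+L^2/M))$ plays, while estimating a distribution of bounded density to accuracy $\eps$ takes $\Theta(\eps^{-2}(1+L^3/M))$ plays. We determine the dependence on all error probabilities, and find that the extra cost falls on missed detections and not on false alarms. The best missed-detection exponent is $(1+o(1))\pi^2(M-1)\eps^2/(2L^2)$, against $2\eps^2$ for the KS test. Two case studies follow. The first shows that deadline feedback needs order $\eps^{-3}$ plays or more. The second gives a cubic-logarithmic lower bound for locally private estimation of a distribution function, which is tight at high accuracy.
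\end{abstract}

\noindent\textbf{\textit{Impact Statement}---}Many systems report only an acknowledgement or a coarse grade after each action. This paper determines how much such feedback slows a detector that must notice every kind of distributional change. About $2\log_2\ln(1/\eps)$ bits per reward are necessary and sufficient to test at the KS rate. About $3\log_2\ln(1/\eps)$ are necessary and sufficient to estimate at that rate.

\begin{IEEEkeywords}
Kolmogorov--Smirnov test, change detection, one-bit feedback, non-stationary bandits, local privacy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ctively} adaptive bandit algorithms monitor the rewards of an arm and restart when their distribution changes. Ghatak, Mohanty and Rahman~\cite{gmr} proposed monitoring with the KS test, so that changes which preserve the mean are also found. Their algorithm, \texttt{TS-KS}, uses each reward in two ways. Following~\cite{ag}, the Thompson sampler sees one Bernoulli trial whose success probability is a function of the reward. The detector sees the reward itself. The analysis of the detector rests on two sample sizes: $N$, to estimate the cumulative distribution function (CDF), and $n_T$, to detect a change. At resolution $\eps$, both are of order $\eps^{-2}$ by the Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM) inequality~\cite{massart}.

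This raises a question. \emph{Can the detector also run on Bernoulli trials, and what then happens to $N$ and $n_T$?} The question already arises in the edge-computing study of~\cite{gmr}. There the native feedback is one bit, and a real-valued signal has to be introduced for the KS test.

{\bf Related Work:}
For a Gaussian mean, adaptive one-bit feedback costs only a factor $\pi/2$~\cite{kd}. If only a finite variance is assumed, Lau and Scarlett~\cite{ls} show that it costs a logarithm, by hiding the signal among many scales. Xie and Cardone~\cite{xc} study change detection from one-bit measurements in parametric models. For discrete distributions, lower bounds under communication and privacy constraints follow from bounding the trace of an information matrix~\cite{act,bho}. The quantity $\chi$ below is this trace.

The closest work on testing is by Lebeda and T\v{e}tek~\cite{lt}, who test in Kolmogorov distance with $O(\eps^{-2})$ samples and $O(L^4)$ counters. In our model their algorithm needs $M=O(L^4)$ outcomes, or $O(\eps^{-2}L^4)$ plays if it is run with one bit at a time. We take from it the use of dyadic intervals with level-dependent tolerances.

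The closest work on estimation concerns local privacy. For a CDF on $D$ points, tree mechanisms have sample size proportional to $\log^3D$~\cite{cks,enu}. Edmonds, Nikolov and Ullman~\cite{enu} prove a non-interactive lower bound of order $\log^2D$. Aamand \textit{et al.}~\cite{aamand} show that one quantile costs order $\log D$ with interaction. Liu, Chang and Hu~\cite{lch} find the rate $(\log n)^2/n$ for the integrated squared error of the CDF. To our knowledge, the third logarithm was not known to be necessary for the uniform error, under either privacy or quantization. Our contributions are as follows.
\begin{itemize}
\item We determine $N$ and $n_T$ up to constant factors, for every number of outcomes and all error probabilities, against all adaptive strategies (Theorem~\ref{th:main}). The optimal detection delay follows.
\item We find the sharp constant in the missed-detection exponent (Theorem~\ref{th:sharp}).
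\item We show that an unknown pre-change CDF need not be estimated first. Two-sample detection from Bernoulli trials is cheaper than estimation by a factor of order $L$.
\item We apply the methods to deadline feedback and to locally private rewards.
\end{itemize}
All results concern the detector attached to one arm. We make no claim about regret.

\section{The Quantized Reward Setting}
Between two change points, the rewards $X_1,X_2,\dots$ of the monitored arm are independent and identically distributed. A \emph{trial} with $M\ge2$ outcomes is a family $\phi=(\phi_y)_{y=1}^M$ of nonnegative measurable functions with sum $1$. Before each play, the player chooses a trial, using the past outcomes and an independent random seed. If the reward is $x$, the player observes $y$ with probability $\phi_y(x)$, and observes nothing else. The seed and the outcomes form the \emph{transcript}. The case $M=2$ is a Bernoulli trial.

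Throughout, $0<\eps\le1/16$, $L=\ln(1/\eps)$ and $\alpha,\beta,\delta\in(0,1/4]$. Fix $B\ge2$, and let $\mathcal F_B$ be the set of CDFs on $[0,1]$ with density at most $B$.

\begin{definition}
$N$ is the least number of plays with which some strategy outputs $\hat F$ such that $\mathbb P(\|\hat F-F\|_\infty>\eps)\le\delta$ for every $F\in\mathcal F_B$.
\end{definition}
Some restriction on $F$ is unavoidable, since finitely many bits cannot locate an arbitrary atom. Gaussian rewards with bounded means and a fixed variance lie in some $\mathcal F_B$ after a logistic map.

\begin{definition}
Let the pre-change CDF $F_l$ be known and continuous. Then $n_T$ is the least number of plays with which some strategy raises an alarm with probability at most $\alpha$ under $F_l$, and at least $1-\beta$ under every $F_{l+1}$ with $\|F_{l+1}-F_l\|_\infty\ge\eps$.
\end{definition}
No regularity is assumed of $F_{l+1}$. The map $X\mapsto F_l(X)$ makes the pre-change law uniform and does not decrease the Kolmogorov distance. The quantile map of $F_l$ carries alternatives with a density on $[0,1]$ back, at the same distance. We therefore take $F_l$ to be uniform on $[0,1]$. An unknown $F_l$ is treated in Proposition~\ref{pr:two}.

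{\bf Elementary Bounds:}
The Kullback--Leibler divergence is a sum of terms $p\ln(p/q)-p+q=\int_p^q(t-p)\,dt/t$, and hence
\begin{equation}\label{eq:term}
\frac{(q-p)^2}{2\max(p,q)}\le p\ln\frac pq-p+q\le\frac{(q-p)^2}{2\min(p,q)}.
\end{equation}
If $\mathbb P(A)\ge3/4$ and $\mathbb Q(A)\le\rho\le1/4$, then data processing gives
\begin{equation}\label{eq:dp}
\KL(\mathbb P\|\mathbb Q)\ge\tfrac34\ln(1/\rho)-\ln2\ge\tfrac14\ln(1/\rho).
\end{equation}
The DKWM inequality states that the empirical CDF of $n$ samples has uniform error above $t$ with probability at most $2e^{-2nt^2}$.

\section{Credit-Based Detection Framework}
The dyadic intervals of \emph{level} $j$ are $((i-1)2^{-j},i2^{-j}]$ for $1\le i\le2^j$, with the point $0$ added to the first. One trial can \emph{watch} up to $M-1$ disjoint intervals, by reporting which of them, if any, contains the reward. Set
\begin{equation}\label{eq:par}
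J=\Big\lceil\log_2\frac2\eps\Big\rceil,\quad w_j=2^{-j},\quad
\eta_j=\frac{\eps}{32}\Big(\frac1J+2^{-j/4}\Big),\quad p_j=w_j+\eta_j,\quad
\kappa=\frac4\eps\ln\frac1\beta .
\end{equation}
Then $\eta_j\le w_j$ for $1\le j\le J$, and $\sum_{j=1}^J\eta_j\le\eps/4$. The budget is
\begin{equation}\label{eq:budget}
n=\left\lceil\frac{128(\kappa+1)}{\eps}\Big(2+\frac{J^2}{M-1}\Big)+\frac{8192}{\eps^2}\Big(3+\ln\frac1\alpha\Big)\right\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{\texttt{Credit-KS}}
\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
\State Queue the intervals $I$ of level $j$, each with credit $C_I=\kappa p_j$
\While{the queue is not empty}
\State \textbf{if} $n$ plays have been used \textbf{then return} alarm
\State Play once, watching the first $M-1$ intervals of the queue (all, if fewer remain)
\State $C_I\gets C_I+\mathbf 1\{X\in I\}-p_j$ for each watched $I$
\State Remove from the queue each $I$ with $C_I\le0$
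\EndWhile
\EndFor
\State \textbf{return} no change
\end{algorithmic}
\end{algorithm}

{\bf Active Change-Point Detection:}
Without a change, all credits drift downwards and the scan ends quickly. After a change, some credits drift upwards and the scan is likely to stall. Leaving a stream when its statistic reaches zero is familiar from CUSUM procedures with sampling control~\cite{xmm}. Here no single interval has to be tested reliably, because the chances of stalling at different levels accumulate. This removes the union bound used in~\cite{lt}.

\section{Theoretical Bounds}
We first construct the changes that are hardest to see through a trial. For $0<r\le1/4$ and $R>1$, define the \emph{logarithmic peak}
\begin{equation}\label{eq:peak}
\psi(x)=\frac1{\ln R}\int_{r/R}^r\Big(1-\frac{|x|}s\Big)_+\frac{ds}s .
\end{equation}
It vanishes outside $[-r,r]$, and satisfies $0\le\psi\le\psi(0)=1$ and $|\psi'|\le R/(r\ln R)$. For a trial $\phi$, let $\bar\phi_y$ and $\operatorname{Var}(\phi_y)$ be the mean and variance of $\phi_y$ under the uniform law. Ignoring outcomes with $\bar\phi_y=0$, put
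\[
\chi(\phi)=\sum_y\frac{\operatorname{Var}(\phi_y)}{\bar\phi_y}\le\sum_y(1-\bar\phi_y)\le M-1 .
\]
We write $\phi f$ for the law of the outcome when the reward has density $f$.

\begin{proposition}\label{pr:info}
Let $f$ be a density on $[0,1]$, let $\Theta\subset[r,1-r]$ have measure $|\Theta|>0$, and let $f_\theta=f+a\psi'(\cdot-\theta)$. Suppose that $f\ge c$ and $f_\theta\ge c$ for all $\theta\in\Theta$, where $c>0$. If $\chi(\phi)\le\chi$, then
\begin{equation}\label{eq:info}
\frac1{|\Theta|}\int_\Theta\KL(\phi f\|\phi f_\theta)\,d\theta\le\iota:=\frac{\pi^2a^2\chi}{2c\,|\Theta|\ln^2R}.
\end{equation}
For any adaptive strategy with $n$ such trials, the corresponding average for the transcripts is at most $n\iota$.
\end{proposition}
\begin{IEEEproof}
Extend $\psi'$ with period $1$. This does not alter $f_\theta$ on $[0,1]$ for $\theta\in\Theta$. The Fourier transform of $(1-|x|/s)_+$ at $k\neq0$ is $\sin^2(\pi ks)/(\pi^2k^2s)$. So $\widehat{\psi'}(0)=0$, and for $k\ne0$,
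\[
|\widehat{\psi'}(k)|\le\frac{2}{\pi|k|\ln R}\int_0^\infty\frac{\sin^2(\pi ks)}{s^2}\,ds=\frac{\pi}{\ln R}.
\]
The probability of outcome $y$ changes by $d_y(\theta)=\int_0^1\phi_y(x)\psi'(x-\theta)\,dx$. Parseval's identity gives
\[
\int_0^1d_y(\theta)^2d\theta\le\frac{\pi^2\operatorname{Var}(\phi_y)}{\ln^2R}.
\]
Outcome $y$ has probability at least $c\bar\phi_y$ under both densities. By \eqref{eq:term}, $\KL(\phi f\|\phi f_\theta)\le\sum_yd_y(\theta)^2/(2c\bar\phi_y)$, which proves \eqref{eq:info}.

By the chain rule, the divergence of the transcripts is $\sum_t\E_f\KL(\phi^tf\|\phi^tf_\theta)$, where $\phi^t$ is the trial at play $t$. Under $f$, the law of $\phi^t$ does not depend on $\theta$. We may therefore apply \eqref{eq:info} inside each expectation.
\end{IEEEproof}

A single hidden peak accounts for two logarithms. An estimator has to find each of many peaks, and this costs a third. The device of planting one extra item is in the spirit of lower bounds for noisy computation~\cite{frpu}.

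\begin{lemma}\label{le:estlow}
Let $K\ge16$ be even with $K^3\le1/\eps$. Let $\mathcal G\subset[0,1]$ be a finite set within distance $K^{-3}$ of every point of $[0,1]$. Consider a strategy with $n$ trials, each with $\chi(\phi)\le\chi$. Suppose that, for every density with values in $[1/2,3/2]$, it estimates the CDF within $\eps$ on all of $\mathcal G$ with probability at least $1-\delta$. Then
\[
n\ge\frac{\ln^2K\,\ln(K/(2\delta))}{256\pi^2\chi\,\eps^2}.
\]
\end{lemma}
\begin{IEEEproof}
Split $[0,1]$ into $K$ equal windows, and take $r=1/(4K)$, $R=K$ and $a=4\eps$. A \emph{configuration} $z$ is a set $S$ of windows, with a center $\theta_i$ in the middle half of each window $i\in S$. Its CDF is
\[
F_z(x)=x+a\sum_{i\in S}\psi(x-\theta_i).
\]
Each peak stays inside its window, and $a|\psi'|\le16/(K\ln K)\le1/2$. So the density lies in $[1/2,3/2]$.

Each window of $S$ contains a point $x\in\mathcal G$ with $F_z(x)-x\ge a(1-4/(K\ln K))\ge3\eps$. On the other windows, $F_z(x)=x$. Let $\hat S$ be the set of windows containing some $x\in\mathcal G$ with $\hat F(x)-x>\eps$. Under every configuration, $\hat S$ is the set of occupied windows with probability at least $1-\delta$.

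Draw $S$ uniformly among sets of size $K/2$, with independent uniform centers. Obtain $z'$ from $z$ by adding a peak whose center is uniform on the middle halves of the empty windows, a set of measure $1/4$. Let $i$ be the added window and $S'=S\cup\{i\}$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(z,z',\text{transcript})$ when the rewards follow $F_z$ and $F_{z'}$, respectively. Proposition~\ref{pr:info}, applied conditionally on $z$ with $c=1/2$, gives
\[
\KL(\mathbb P\|\mathbb Q)\le64\pi^2n\chi\eps^2/\ln^2K .
\]
We have $\mathbb P(\hat S=S)\ge3/4$. Under $\mathbb Q$, the window $i$ is uniform on $S'$ given $z'$ and the transcript. The event $\hat S=S'\setminus\{i\}$ requires $\hat S\ne S'$, and it holds for at most one value of $i$. Hence
\[
\mathbb Q(\hat S=S)\le\frac{\delta}{K/2+1}\le\frac{2\delta}K .
\]
Now apply \eqref{eq:dp}.
\end{IEEEproof}

The usual tree estimator, with a suitable allocation of plays, matches this bound.

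\begin{lemma}\label{le:estup}
$N\le C_B\,\eps^{-2}\big[\ln\frac1\delta+\frac{L^2}M\ln\frac1{\eps\delta}\big]$, where $C_B$ depends only on $B$.
\end{lemma}
\begin{IEEEproof}
Let $J'=\lceil\log_2(2B/\eps)\rceil$. It suffices to estimate $F$ within $\eps/2$ at the multiples of $2^{-J'}$. Let $j_0=\lfloor\log_2(M-1)\rfloor$, so that $2^{j_0}\ge M/2$. First watch all intervals of level $j_0$ for $\lceil8\eps^{-2}\ln(4/\delta)\rceil$ plays. By DKWM, with probability at least $1-\delta/2$, this gives $F$ within $\eps/4$ at the multiples of $2^{-j_0}$.

Put $u=48BJ'\eps^{-2}\ln(2^{J'+2}/\delta)$, which is at least $2^{J'}$. For $j_0<j\le J'$, watch the intervals of level $j$ in groups of $2^{j_0}$, each group for $\lceil u2^{-j}\rceil$ fresh plays. This uses at most $4J'u/M$ plays. Estimate the mass of each interval by its observed frequency.

A prefix $[0,i2^{-J'}]$ is the disjoint union of a prefix of level $j_0$ and at most one interval of each finer level. The error from the finer levels is a sum of independent centered terms. Each term is bounded by $2^{J'}/u\le4B/(\eps u)$, and the total variance is at most $BJ'/u$. By Bernstein's inequality, this error exceeds $\eps/4$ in absolute value with probability at most $2\exp(-u\eps^2/(48BJ'))=2^{-J'-1}\delta$. A union bound over $i$ completes the proof.
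\end{IEEEproof}

We turn to $n_T$, starting with a discretization step of the kind used in~\cite{lt}.

\begin{lemma}\label{le:grid}
Let $P$ and $Q$ be laws on $[0,1]$ at Kolmogorov distance at least $\eps$, where $P$ has density at most $B_0$. Put $g(0)=0$ and $g(i)=(Q-P)([0,i/m])$ for $1\le i\le m$. Then $\max_i|g(i)|\ge\eps-B_0/m$. If $m=2^h\ge2B_0/\eps$, there are dyadic intervals $I$, of distinct levels in $\{1,\dots,h\}$, with $\sum_I(Q-P)(I)\ge\eps/2$.
\end{lemma}
\begin{IEEEproof}
For $x\in[(i-1)/m,i/m]$, monotonicity gives $g(i-1)-B_0/m\le(Q-P)([0,x])\le g(i)+B_0/m$. This proves the first claim. For the second, choose $0<i<m$ with $|g(i)|\ge\eps/2$. Either $[0,i/m]$ or its complement has $(Q-P)$-mass at least $\eps/2$. Decompose that set according to the binary expansion of its length.
\end{IEEEproof}

\begin{lemma}\label{le:test}
\texttt{Credit-KS} has missed-detection probability at most $\beta$ and false-alarm probability at most $\alpha$.
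\end{lemma}
\begin{IEEEproof}
Consider the scan without its budget. Give all intervals their initial credits at time $0$, and keep a credit fixed while its interval is not watched. If $X\sim Q$, then for disjoint intervals and real numbers $v_I$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_Iv_I\mathbf 1\{X\in I\}\Big)=1+\sum_IQ(I)(e^{v_I}-1)\le\exp\Big(\sum_IQ(I)(e^{v_I}-1)\Big).
\end{equation}

\emph{Missed detection.} Let $Q$ be the post-change law. For $I$ of level $j$, put $\lambda_I=(Q(I)-p_j)_+/p_j$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we have $\lambda_Ip_j+Q(I)(e^{-\lambda_I}-1)\le0$. By \eqref{eq:mgf}, the process $\exp(-\sum_I\lambda_IC_I)$, with the sum over all levels, is a supermartingale. Lemma~\ref{le:grid} and \eqref{eq:par} show that its initial value is at most
\[
\exp\Big(-\kappa\Big(\frac\eps2-\sum_j\eta_j\Big)\Big)\le e^{-\kappa\eps/4}=\beta .
\]
Its value is at least $1$ if the scan ends. So the scan ends with probability at most $\beta$.

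\emph{False alarm.} Let the rewards be uniform. Let $T_I$ be the number of plays at which $I$ is watched. It is almost surely finite because the credit has negative drift. Put
\[
s_j=\frac{\eta_j^2}{4w_j},\qquad b_j=\frac{4(\kappa+1)w_j}{\eta_j}.
\]
For $0<v\le s_j$ and $\lambda=2v/\eta_j\le1$,
\[
w_j(e^\lambda-1)-\lambda p_j\le w_j\lambda^2-\lambda\eta_j\le-v .
\]
Let $\mathcal I$ be any set of intervals of level $j$, and let $T_I(t)$ count the plays up to time $t$ at which $I$ is watched. By \eqref{eq:mgf}, $\exp\sum_{I\in\mathcal I}(\lambda C_I+vT_I(t))$ is a supermartingale. Each credit falls by at most $(\kappa+1)p_j\le2(\kappa+1)w_j$ overall. Fatou's lemma therefore gives
\begin{equation}\label{eq:T}
\E\exp\Big(v\sum_{I\in\mathcal I}T_I\Big)\le\exp(v|\mathcal I|b_j).
\end{equation}

Let $V_j$ be the duration of level $j$. At each play, either $M-1$ intervals are watched or all the remaining ones are. Hence $V_j\le\sum_IT_I/(M-1)+\max_IT_I$, where $I$ ranges over level $j$. Take $s=\eps^2/8192$, so that $2s/s_j\le2^{-j/2}$. Jensen's inequality and \eqref{eq:T} for single intervals give
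\[
\E e^{2s\max_IT_I}\le(2^je^{s_jb_j})^{2s/s_j}.
\]
Combining this with \eqref{eq:T} for $v=2s/(M-1)$, by the Cauchy--Schwarz inequality, we obtain
\[
\ln\E e^{sV_j}\le sb_j\Big(\frac{2^j}{M-1}+1\Big)+\frac{\ln2}2\,j\,2^{-j/2}.
\]
The last terms sum to less than $3$. By \eqref{eq:par}, $\sum_j2^jb_j\le128(\kappa+1)J^2/\eps$ and $\sum_jb_j\le256(\kappa+1)/\eps$. The $V_j$ are independent, since each level starts afresh on new rewards. Markov's inequality and \eqref{eq:budget} now give $\mathbb P(\sum_jV_j>n)\le\alpha$.
\end{IEEEproof}

These lemmas determine both sample sizes.

\begin{theorem}\label{th:main}
For all $M\ge2$, $\eps\le1/16$ and $\alpha,\beta,\delta\le1/4$,
\begin{align}
N&=\Theta\left(\frac1{\eps^2}\Big[\ln\frac1\delta+\frac{L^2}M\ln\frac1{\eps\delta}\Big]\right),\label{eq:N}\\
n_T&=\Theta\left(\frac1{\eps^2}\Big[\ln\frac1{\alpha\beta}+\frac{L^2}M\ln\frac1\beta\Big]\right).\label{eq:nT}
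\end{align}
The constants in \eqref{eq:N} depend only on $B$, and those in \eqref{eq:nT} are absolute.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Lemmas~\ref{le:estup} and~\ref{le:test}.

For the first term of each lower bound, compare the uniform density with the density equal to $1+6\eps$ and $1-6\eps$ on the two halves of $[0,1]$. Their Kolmogorov distance is $3\eps$. By \eqref{eq:term}, their divergence in either direction is at most $29\eps^2$. So \eqref{eq:dp} gives the first terms, even if the rewards are observed in full.

If $\eps$ exceeds a fixed positive constant, the second terms are at most constant multiples of the first. Suppose therefore that $\eps$ is small. For \eqref{eq:N}, apply Lemma~\ref{le:estlow} with $\chi=M-1$ and the largest even $K\le\eps^{-1/3}$. For \eqref{eq:nT}, apply Proposition~\ref{pr:info} with $\chi=M-1$ and
\begin{equation}\label{eq:choice}
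f=1,\quad a=\eps,\quad r=\frac1L,\quad R=\frac1{\eps L},\quad\Theta=[r,1-r],\quad c=1-\frac1{\ln R}.
\end{equation}
Each $f_\theta$ is at Kolmogorov distance $\eps$ from $f$, and
\begin{equation}\label{eq:iota}
\iota=(1+o(1))\frac{\pi^2(M-1)\eps^2}{2L^2}
\end{equation}
as $\eps\to0$, uniformly in $M$. Applying \eqref{eq:dp} to the event of no alarm gives $n_T\,\iota\ge\frac14\ln(1/\beta)$.
\end{IEEEproof}

In \eqref{eq:nT}, the factor $L^2/M$ does not multiply $\ln(1/\alpha)$. In sequential monitoring, quantization therefore adds a term to the delay that does not grow as false alarms become rarer. Let $\E_\nu$ denote expectation when the first $\nu$ rewards follow $F_l$ and the rest follow $F_{l+1}$. The \emph{delay} of an alarm time $\tau$ is the supremum of $\E_\nu[\tau-\nu\mid\tau>\nu]$ over $\nu\ge0$ and all $F_{l+1}$ at distance at least $\eps$.

\begin{corollary}
For $\gamma\ge\eps^{-3}$, the least delay subject to $\E_\infty\tau\ge\gamma$ is $\Theta(\eps^{-2}[\ln\gamma+L^2/M])$.
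\end{corollary}
\begin{IEEEproof}
Run \texttt{Credit-KS} with $\alpha=1/\gamma$ and $\beta=1/4$ on consecutive blocks of length \eqref{eq:budget}. This meets the constraint, with a delay of at most $1+4/3$ blocks.

Conversely, let $\tau$ have delay $d\ge1$, and put $n=\lceil4d\rceil$. If $2n>\gamma^{3/4}$, then $2n>\eps^{-2}\gamma^{1/12}$, and the bound follows because $L\le\ln\gamma$. Otherwise, some multiple $\nu$ of $n$ has $\mathbb P_\infty(\tau>\nu)>0$ and $\mathbb P_\infty(\tau\le\nu+n\mid\tau>\nu)\le\gamma^{-1/4}$. Indeed, if there were no such $\nu$, we would have $\E_\infty\tau\le n\gamma^{1/4}<\gamma$. Simulate the first $\nu$ plays conditionally on $\tau>\nu$, and continue for $n$ real plays. By Markov's inequality, this is a test with $\alpha=\gamma^{-1/4}$ and $\beta=1/4$. Now apply \eqref{eq:nT}.
\end{IEEEproof}

Next we show that the constant in \eqref{eq:iota} is exact. It reflects the same Fourier phenomenon as the asymptotic value $\pi^{-1}\ln m$ of the norm of triangular truncation~\cite{mathias}.

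\begin{theorem}\label{th:sharp}
Fix $M$ and $\alpha$. The lower and upper limits of $n_T/\ln(1/\beta)$ as $\beta\to0$ are both
\[
(1+o(1))\,\frac{2L^2}{\pi^2(M-1)\eps^2}\qquad\text{as }\eps\to0 .
\]
A non-adaptive strategy attains this value.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Use \eqref{eq:choice}, with $\eps$ so small that $1/2\le f_\theta\le3/2$. Let $\mathbb P$ and $\mathbb P_\theta$ be the laws of the transcript of $n$ plays under $f$ and $f_\theta$. Put
\[
Z=\frac1{|\Theta|}\int_\Theta\ln\frac{d\mathbb P}{d\mathbb P_\theta}\,d\theta .
\]
Under $\mathbb P$, this is a sum of $n$ increments bounded by $1$ in absolute value. Their conditional means are at most $\iota$ by \eqref{eq:info}. Chebyshev's inequality for the martingale part gives $\mathbb P(Z>n\iota+2\sqrt n)\le1/4$. The event $A$ of no alarm has $\mathbb P(A)\ge3/4$. By Jensen's inequality,
\[
\beta\ge\frac1{|\Theta|}\int_\Theta\mathbb P_\theta(A)\,d\theta\ge\E[\mathbf 1_Ae^{-Z}]\ge\tfrac12e^{-n\iota-2\sqrt n}.
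\]
So the lower limit is at least $1/\iota$.

\emph{Reduction of the upper bound.} Take finitely many partitions $q$ of $[0,1]$, each into at most $M$ cells of positive length, with positive weights $\omega_q$ of sum at most $1$. Let $P_q$ and $Q_q$ be the cell probabilities under the uniform law and under an alternative $Q$. Put
\[
\mathcal E(Q)=\sum_q\omega_q\KL(P_q\|Q_q).
\]
Use partition $q$ for $\lfloor\omega_qn\rfloor$ plays. Raise an alarm unless every empirical cell frequency is within $n^{-1/3}$ of its value under $P_q$. The false-alarm probability tends to $0$ as $n\to\infty$.

Every accepted empirical law $P'$ satisfies $P'\ge(1-o(1))P_q$ in each cell, and its entropy tends to that of $P_q$. Hence $\KL(P'\|Q_q)\ge(1-o(1))\KL(P_q\|Q_q)-o(1)$, uniformly in $Q$. From $k$ plays, an empirical law $P'$ has probability at most $e^{-k\KL(P'\|Q_q)}$, and there are at most $(k+1)^M$ such laws. The upper limit is therefore at most $1/\inf_Q\mathcal E(Q)$.

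\emph{Choice of partitions.} From now on, asymptotics refer to $\eps\to0$. Let
\[
m=\lceil L^{1/4}/\eps\rceil,\qquad\ell_1=\lfloor m/M\rfloor,\qquad H=\sum_{\ell\le\ell_1}\frac1\ell\sim L,\qquad b=2\eps m=O(L^{1/4}).
\]
View $[0,1]$ as a circle of $m$ equal cells. For $i\in\mathbb Z_m$ and $1\le\ell\le\ell_1$, take the partition into $M-1$ consecutive arcs of length $\ell/m$ starting at $i/m$, and the remainder. Give it weight $(1-1/L)/(mH\ell)$. For $0<i<m$, also take the partition into $[0,i/m]$ and its complement, with weight $1/(Lm)$.

Let $g$ be as in Lemma~\ref{le:grid}, regarded as a function on $\mathbb Z_m$. By convexity, mixing $Q$ with the uniform law does not increase $\mathcal E$. We may therefore assume that $\max|g|=\eps-1/m\sim\eps$. Write $g(i)=\sum_k\hat g_ke^{2\pi\sqrt{-1}\,ki/m}$, with $-m/2<k\le m/2$.

An arc of length $\ell/m$ has mass at most $(\ell+b)/m$ under both laws. Apply \eqref{eq:term} to the arcs, discard the nonnegative term of the remainder, and apply Pinsker's inequality to the prefixes. With $\Lambda=(1-1/L)(M-1)/(2H)$, this gives
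\begin{align}
\mathcal E(Q)&\ge\frac2{Lm}\sum_ig(i)^2+\Lambda\sum_{\ell\le\ell_1}\sum_i\frac{(g(i+\ell)-g(i))^2}{\ell(\ell+b)}\nonumber\\
&\ge\frac2L|\hat g_0|^2+\Lambda\sum_{k\ne0}W_k|\hat g_k|^2,\qquad
W_k=4m\sum_{\ell\le\ell_1}\frac{\sin^2(\pi k\ell/m)}{\ell(\ell+b)}.\label{eq:energy}
\end{align}

\emph{Bounds on $W_k$.} Put $x=\pi|k|/m$. At least $m/(2M|k|)$ indices $\ell\le\ell_1$ satisfy $\ell x\le\pi/2$, and for these, $\sin(\ell x)\ge2\ell|k|/m$. So, for every $k\neq0$,
\[
W_k\ge\frac{8|k|}{M(1+b)} .
\]
For a finer bound, use $\sum_{\ell\ge1}\sin^2(\ell x)/\ell^2=x(\pi-x)/2$, together with $1/(\ell(\ell+b))\ge\ell^{-2}-b\ell^{-3}$ and $\sin^2y\le|y|^{3/2}$. We get
\[
W_k\ge4m\Big[\frac{x(\pi-x)}2-\frac1{\ell_1}-3bx^{3/2}\Big]=(1-o(1))\,2\pi^2|k|,
\]
where the equality holds uniformly for $L\le|k|\le m/L$. By the first bound, the other frequencies contribute $O(L^{1/4}\ln L)$ to $\sum_k1/W_k$. Thus $\sum_{k\ne0}1/W_k\le(1+o(1))L/\pi^2$.

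Finally, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
\Big(\eps-\frac1m\Big)^2\le\Big(\sum_k|\hat g_k|\Big)^2\le\mathcal E(Q)\Big[\frac L2+\frac1\Lambda\sum_{k\ne0}\frac1{W_k}\Big]\le(1+o(1))\frac{2L^2}{\pi^2(M-1)}\,\mathcal E(Q).
\]
This is the required bound on $\inf_Q\mathcal E(Q)$.
\end{IEEEproof}

By DKWM, the KS test on the full rewards achieves the exponent $2\eps^2$. In this limit, one real-valued reward is worth $(2L/\pi)^2$ Bernoulli trials.

In \texttt{TS-KS}, the pre-change CDF is estimated before it is used. With Bernoulli trials this would cost order $\eps^{-2}L^3$ plays. The next result avoids that step, using the allocation known as Levin's work investment strategy~\cite{goldreich}.

\begin{proposition}\label{pr:two}
Let $F_l\in\mathcal F_B$ be unknown, and let $F_{l+1}$ be any CDF on $[0,1]$. With $O(\eps^{-2}\ln^2(B/\eps)\ln(1/\delta))$ non-adaptive Bernoulli trials from each, one can distinguish $F_{l+1}=F_l$ from $\|F_{l+1}-F_l\|_\infty\ge\eps$, with both error probabilities at most $\delta$. For fixed $B$, this order is optimal.
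\end{proposition}
\begin{IEEEproof}
Let $P$ and $Q$ be the two laws, and let $J'=\lceil\log_2(2B/\eps)\rceil$. Choose a level uniformly from $\{1,\dots,J'\}$. Give its intervals independent uniform signs $\sigma_I$, and let $A$ be the union of the positive ones. Then
\[
Z:=|Q(A)-P(A)|=\tfrac12\Big|\sum_I\sigma_I(Q-P)(I)\Big| .
\]
Given the level, Jensen's inequality shows that the mean of $Z$ is at least $\frac12\max_I|(Q-P)(I)|$. After a change, Lemma~\ref{le:grid} thus gives $\E Z\ge\eta:=\eps/(4J')$.

Put $t_i=2^{i-1}\eta$ for $i\ge0$. Since $Z\le t_0+\sum_it_i\mathbf 1\{Z\ge t_i\}$ and $t_0+\sum_it_i3^{-i-1}=\eta$, some $i$ has $\mathbb P(Z\ge t_i)\ge3^{-i-1}$.

For each $i$ with $t_i\le1$, draw $3^{i+2}$ independent sets $A$. For each set, estimate $P(A)$ and $Q(A)$ within $t_i/5$, each with failure probability at most $6^{-i}/200$. By Hoeffding's inequality, this takes $O((i+1)/t_i^2)$ trials per set. Raise an alarm if some pair of estimates differs by more than its $t_i/2$. Each error probability is at most $0.18+e^{-3}<1/4$. The total number of trials is $O(\eta^{-2}\sum_i(i+1)(3/4)^i)=O(\eta^{-2})$.

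A majority vote over $O(\ln(1/\delta))$ repetitions gives the upper bound. Optimality follows from \eqref{eq:nT}, because a player who knows $F_l$ can simulate its trials.
\end{IEEEproof}

\begin{table}[h]
\caption{Summary of Notation}
\centering
\begin{tabular}{ll}\toprule
\textbf{Symbol}&\textbf{Definition}\\\midrule
$\eps$, $L$&Kolmogorov resolution, and $\ln(1/\eps)$\\
$M$&Number of outcomes of a trial\\
$N$, $n_T$&Plays needed for estimation and for detection\\
$\alpha$, $\beta$, $\delta$&Probabilities of false alarm, missed detection and estimation failure\\
$\psi$&Logarithmic peak \eqref{eq:peak}\\
$\chi(\phi)$&Chi-square information of a trial under the uniform law\\\bottomrule
\end{tabular}
\end{table}

The next two sections apply these methods to two kinds of restricted feedback. Both studies are analytical.

\section{Case Study 1: Deadline Feedback in Edge-Computing}
In the task-offloading model of~\cite{gmr}, the user's reward records whether a task met its deadline. Suppose that the user may choose a new deadline for each task. The success probability of the resulting trial is a monotone function of the completion time. The clipped affine trial of the Thompson sampler is monotone too. A narrow-bump argument, of the kind familiar from posted-price problems~\cite{kl}, shows that all such trials are inefficient.

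\begin{proposition}
A detector that uses only Bernoulli trials with monotone success probabilities needs at least $\ln(1/\beta)/(384\eps^3)$ plays.
\end{proposition}
\begin{IEEEproof}
The reduction to a uniform $F_l$ preserves monotonicity. Take the alternative CDFs $x+(\eps-|x-\theta|/2)_+$, with $\theta$ uniform on $[1/4,3/4]$. A threshold at $x$ has zero divergence unless $|x-\theta|\le2\eps$, which has probability at most $8\eps$. In that case, both CDF values lie in $[1/8,15/16]$, and \eqref{eq:term} bounds the divergence by $12\eps^2$. The average divergence is thus at most $96\eps^3$. A monotone trial is a mixture of threshold trials, so it obeys the same bound by convexity. The chain rule and \eqref{eq:dp} finish the proof.
\end{IEEEproof}

Suppose instead that the one-bit acknowledgement reports whether the completion time fell \emph{between two} chosen times. Then \texttt{Credit-KS} applies, and $O(\eps^{-2}L^2)$ tasks suffice at fixed confidence. By Theorem~\ref{th:main}, no other one-bit acknowledgement is better by more than a constant factor.

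\section{Case Study 2: Locally Private Rewards}
In clinical trials and advertising, each reward belongs to a different person, who may randomize it before release. Let the rewards take values in $\{1,\dots,D\}$. A trial, now with an arbitrary output space, is \emph{$\xi$-private} if its output densities satisfy $\phi_y(x)\le e^\xi\phi_y(x')$ for all $x,x',y$. Each person is queried once, and the trial may depend on earlier outputs. This is the sequentially interactive model of local differential privacy.

\begin{theorem}
Let $\xi\le1$ and $D_*=\min(D,1/\eps)\ge2^{12}$. Suppose that a sequentially interactive $\xi$-private strategy estimates every CDF on $\{1,\dots,D\}$ uniformly within $\eps$, with probability at least $3/4$. Then it uses
\[
\Omega\Big(\frac{\ln^3D_*}{\xi^2\eps^2}\Big)
\]
rewards, where the implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
Given $X$ with a density on $[0,1]$, run the strategy on $\lceil DX\rceil$. This estimates the CDF of $X$ on $\mathcal G=\{1/D,\dots,1\}$. Privacy gives $|\phi_y(x)-\bar\phi_y|\le(e^\xi-1)\bar\phi_y$, so $\chi(\phi)\le(e^\xi-1)^2\le3\xi^2$. The proofs of Proposition~\ref{pr:info} and Lemma~\ref{le:estlow} are unchanged when sums over $y$ become integrals. Apply Lemma~\ref{le:estlow} with $\delta=1/4$ and the largest even $K\le D_*^{1/3}$.
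\end{IEEEproof}

A non-interactive mechanism estimates the empirical CDF with expected uniform error $\eps$ from $O(\xi^{-2}\eps^{-2}\ln^3D)$ rewards; see~\cite[Theorem~10]{enu}, applied to threshold queries. By DKWM and Markov's inequality, the same order suffices for the true CDF with probability $3/4$. Hence, for any fixed $c>0$, large $D$ and $\eps\le D^{-c}$, the optimal sample size is $\Theta(\xi^{-2}\eps^{-2}\ln^3D)$, with or without sequential interaction. This closes the gap between $\log^2D$ and $\log^3D$ at high accuracy. It does not settle the non-interactive problem with fixed $\eps$ and growing $D$.

\section{Conclusions and Future Work}
A detector for changes in Kolmogorov distance can run on Bernoulli trials. At fixed confidence, the cost is a factor of order $\ln^2(1/\eps)$ for detection and $\ln^3(1/\eps)$ for estimation, and no adaptive design avoids either factor. Logarithmic peaks give both lower bounds, and they determine the missed-detection exponent exactly as $\eps\to0$. The sharp constant for estimation remains open. So does the effect of quantized detection on the regret of a complete bandit algorithm.

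\end{document}
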